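# Mitigating Filter Bubbles by Ranking Feeds: A Sharp log log n Threshold on Known Networks

Claude

*Autonomous unpublished manuscript*

In the RIC-FB model of Banerjee, Chen and Lakshmanan, a user adopts the first of two opposing opinions that she sees, and adopts the second with probability κ. When both arrive together, chance decides which comes first. On a real platform, the host decides. We ask how much this power can do against filter bubbles.

Fix κ < 1. Suppose that the two campaigns share their seeds, and that every other user first hears of the issue from at least d friends at once. With random tie-breaking, or any rule that does not look ahead, exposing almost all n users to both opinions requires d = Ω(log n) in the worst case. We show that a host who knows which edges are live needs only d = Θ(log log n). Let β = (1−κ)/2. If d → ∞ and β^d (log₂ n)/d → λ, then the best fraction that such a host can guarantee tends to e^{−2λ}, however deep the cascade is. An algorithm with linear expected running time attains this limit without knowing κ.

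**Additional Key Words and Phrases:** filter bubble, competitive diffusion, feed ranking, Lovász Local Lemma

## 1 INTRODUCTION

One way to counter filter bubbles is to seed two opposing campaigns so that many users hear both [2, 10, 15, 17]. Banerjee, Chen and Lakshmanan [1] observed that such campaigns obstruct each other. In their RIC-FB model, a user who holds one opinion adopts and forwards the other only with probability κ. They study how to choose seeds under this competition.

Their model contains a second lever. When several friends influence a user at the same time, a random permutation determines what she sees first. Without competition this order would not matter. With competition it determines what she forwards, and hence what everyone downstream can see. The order is also something that the host controls.

**Example 1.** Arrange users in rows of d, with each user following the whole previous row. Seed both opinions in the first row, and let κ = 0. Under random tie-breaking, one opinion dies out after O(d) rows in expectation. If the host instead shows each opinion first to half of every row, everyone sees both.

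The task is harder when many groups follow different parts of a row. The host may be unable to balance all these parts, and a group that loses an opinion passes the loss on to its followers. □

We therefore ask: *how many friends must a user hear from for ranking alone to keep almost everyone exposed to both opinions?*

Call an instance *d-dense* if the campaigns share their seeds and every other user is first reached by at least d friends simultaneously. Throughout, 0 ≤ κ < 1, β = (1−κ)/2, and log has base 2. Our contributions are as follows.

**(1)** On d-dense instances, the worst-case threshold for d is log n / log(1/(1−κ)) under random tie-breaking, when κ > 0. For the best rule without lookahead it is log n / log(1/β) (§ 4, § 5.1).

**(2)** For a host who knows the live edges, we give an algorithm, MergeRank, with linear expected running time. On every d-dense instance with d ≥ 50, it exposes *each* user to both opinions with probability at least

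$$\exp\Big(-\big(2+O(\tfrac{\log d}{d})\big)\,\beta^d\,\frac{\log n}{d}\Big).$$

There is no restriction on depth or out-degree. A version of the guarantee holds for arbitrary seed sets (§ 5).

**(3)** No policy improves on this in the worst case, including the constant 2, up to an additive O(β^d) in the exponent (§ 4). For fixed κ, the threshold is therefore (log log n − log log log n)/log(1/β), with a window of constant width (§ 6).

## 2 BACKGROUND & RELATED WORK

**Filter bubbles.** Balanced exposure [2, 10], diversity of exposure [15] and co-exposure [17] have been optimized over seeds, for campaigns that do not block each other. The models of [1, 13] include blocking and resolve ties at random. Cascade scheduling [6, 12] lets a planner choose the order in which users decide, with the aim of making one option prevail. To our knowledge, tie-breaking has not been studied as a way to keep two competing cascades alive.

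**Disjoint dominating structures.** For κ = 0, we seek two disjoint sets of users, each connected to the seeds and each dominating almost everyone. Related problems that require *every* vertex or terminal to be served have logarithmic answers. Examples are hypergraph two-coloring [7], domatic partitions [9], element-disjoint Steiner trees [5] and fractional packings of connected dominating sets [3]. Average-receiver objectives appear in network coding [4], and survival of a noisy bit in layered graphs is studied in [14].

In our setting, the usual random coloring needs d logarithmic in the depth, and the Local Lemma [8] alone needs bounded out-degrees. Our guarantee has neither restriction.

**Borrowed tools.** We use Erdős's random hypergraph [7] and the Moser–Tardos algorithm [16]. From Haeupler, Saha and Srinivasan [11] we take the idea of enforcing a core of constraints while bounding the failure probability of the rest. Our accounting adapts the classical union-by-size argument. We need the following statement.

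**Fact 1** ([16]; [11, Theorem 2.2]). *Consider finitely many bad events determined by independent variables. For an event Z, let Γ(Z) be the set of other bad events that share a variable with it. Suppose y ∈ (0,1) satisfies Pr[A] ≤ y(1−y)^{|Γ(A)|} for every bad event A. Then the Moser–Tardos algorithm finds an assignment avoiding all bad events, and resamples each at most y/(1−y) times in expectation. Any event Z holds in its output with probability at most Pr[Z](1−y)^{−|Γ(Z)|}.*

## 3 RIC-FB MODEL WITH RANKED FEEDS

### 3.1 The Model

We use the possible world form of RIC-FB [1, § 3.5]. Let G = (V,E) be the directed graph of live edges, and let S_a and S_b be the seeds of items a and b. Each user is independently *open* with probability κ, and *closed* otherwise.

Seeds become aware of their items at time 1. A user who adopts an item at time t makes her out-neighbors aware of it at time t+1. She adopts her *first item* immediately. If she is open, she also adopts the other item as soon as she is aware of it. She is *co-exposed* if she eventually becomes aware of both.

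The *level* ℓ(v) is the distance from S_a ∪ S_b to v. However ties are broken, v is first reached at time ℓ(v)+1. Her *parents* are her in-neighbors on level ℓ(v)−1. Her *feed* is the set of items that reach her at time ℓ(v)+1.

**Policies.** A *policy* chooses the first item of every user whose feed contains both. It works level by level and may be randomized. On level j it may use G, the seeds, and the status (open or closed) of all users on lower levels. It does not know the status of other users.

- A policy has *lookahead h* if, on level j, it sees only the part of G induced by levels up to j+h. It is *myopic* if h = 0.
- A *ranking* is a map χ: V → {a,b}, fixed in advance. It shows χ(v) first whenever v's feed contains both items.
- The *default policy*, used in [1], gives each non-seed the first item of a uniformly random parent. Ties at seeds are broken arbitrarily.

### 3.2 Ranking to counter filter bubbles

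A *source* is either a user in S_a ∩ S_b, or a non-seed with one parent in S_a∖S_b and another in S_b∖S_a. The feed of a source always contains both items.

A user is *d-contested* if she is a source or has at least d parents who are d-contested. An instance is *d-dense* if S_a = S_b and every other user is reachable and has at least d parents. Equivalently, all its users are d-contested.

**Problem 1 (FBRank).** *Determine f(n,d), the minimum over d-dense instances with at most n users of the largest expected fraction of users that a policy can co-expose.*

### 3.3 Design choices

In [1], a user earns δ for adopting one item and δ+Δ for adopting both. Her expected reward is at most δ+κΔ. It is at least δ+κΔr if she is reachable and her feed contains both items with probability r. So placing both items in almost every feed asymptotically maximizes the net reward.

Sharing the seeds isolates the effect of competition: without blocking, every user of a d-dense instance would be co-exposed.

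We let the host order items. Corollary 1 covers a host who can only order friends, as the permutations in [1] do. MergeRank needs to know the live edges, which is automatic when all influence probabilities are 1. All our negative examples are of this kind.

## 4 LIMITS OF RANKING

In this section d ≥ 4. Call a set of users *sealed* if all its members are closed and have the same first item. The other item cannot pass through a sealed set.

**Random tie-breaking.** We first show that even unlimited seeding cannot replace ranking.

**Theorem 1.** *In the network of Example 1, with any number of rows, let S_a be the first row. Under the default policy and for every S_b, the expected number of co-exposed users is at most d(d² + 1 + 2(1−κ)^{−d}).*

*Proof.* Number the rows from 0, and suppose first that S_b lies in row 0. Every later user copies the first item of a uniform user in the previous row.

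As in the Wright–Fisher model, two backward lineages merge with probability 1/d per step. So row r fails to have a common first item with probability at most d(1−1/d)^r. Unanimity persists once reached, and summing over r shows that the first unanimous row has expected index at most d².

First items are independent of statuses. From that row on, each row is therefore sealed independently with probability (1−κ)^d. Hence at most d² + (1−κ)^{−d} rows contain co-exposed users, in expectation.

Otherwise, let j be the least positive index of a row that meets S_b. The rows before j behave as above. Every user after row j has first item b, so a stops at the first entirely closed row after j. This adds at most 1 + (1−κ)^{−d} rows in expectation. □

**Limited lookahead.** Put

$$m=2d^3,\qquad D=4d^52^d,\qquad q=2(1-2/d)\beta^d\ \ge\ \beta^d .$$

A *block* is a set of m users. The next lemma is a quantitative form of Erdős's construction [7].

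**Lemma 1.** *There is a family H of D subsets of [m], each of size d and with repetitions allowed, such that every two-coloring of [m] makes at least a (1−2/d)2^{1−d} fraction of H monochromatic.*

*Proof.* Fix a coloring. By convexity, a uniform d-set is monochromatic with probability at least

$$2\binom{m/2}{d}\Big/\binom md=2^{1-d}\prod_{j<d}\Big(1-\frac{j}{m-j}\Big)\ge(1-1/d)\,2^{1-d}.\tag{1}$$

Draw D such sets independently. The number of monochromatic sets has mean μ ≥ D2^{−d} = 4d⁵. By the Chernoff bound, it is below (1−1/d)μ with probability at most exp(−μ/(2d²)) ≤ e^{−m}. A union bound over the 2^m colorings completes the proof. □

A policy fixes the first items in a block without knowing the statuses in that block. Therefore:

> (∗) Given the history and the first items in a block, the expected fraction of sealed sets in its copy of H is at least q.

**Theorem 2.** *Fix a policy with lookahead h. Let N = m if h = 0, and N = mD(h+1) otherwise. For every n ≥ N there is a d-dense instance, with more than n−N and at most n users, on which the policy co-exposes at most 2Nβ^{−d} users in expectation.*

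*Proof.* We build a random instance. Start with a block X seeded with both items, and add as many rounds of N users as fit.

If h = 0, a round adds one block whose users all have the same parents, a uniform d-subset of X. This block becomes the new X.

If h > 0, a round adds a chain of h+1 blocks for each set e in the copy of H on X. The first block of the chain has parents e. Each later block has as parents d fixed users of the block before it. The last block of a uniformly chosen chain becomes the new X.

In both cases, all later rounds are reached through one random d-subset of X. This subset is independent of what the policy sees when it treats X. By (1) or (∗), it is sealed with probability at least β^d, given the earlier rounds. If it is sealed, no later round has a co-exposed user.

The expected number of co-exposed users is thus at most m + Nβ^{−d}. Some outcome of the construction satisfies the same bound. □

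**Unrestricted policies.** Full knowledge of the network still leaves an unavoidable loss.

**Theorem 3.** *For all n,*

$$f(n,d)\le\exp\Big(-2\beta^d\Big(1-\frac2d\Big)\Big(\frac{\log n}{d+5\log d+2}-3\Big)\Big).$$

*Proof.* Note that log D = d + 5 log d + 2, and put L = ⌊log n / log D⌋ − 1. If L ≤ 0, the bound exceeds 1. Assume L ≥ 1.

Build a tree of blocks of depth L, with the root seeded with both items. Every block of depth less than L has one child block for each set e in its copy of H. All users of that child have parent set e. The instance is d-dense and has at most 2mD^L ≤ D^{L+1} ≤ n users.

Call a block *intact* if neither it nor any ancestor has a sealed parent set. Only intact blocks contain co-exposed users. By (∗) and induction, under any policy the expected number of intact blocks on level j is at most (D(1−q))^j. So the expected co-exposed fraction is at most

$$\frac{\sum_{j=0}^L (D(1-q))^j}{\sum_{j=0}^L D^j}=(1-q)^L\,\frac{\sum_{t=0}^L (D(1-q))^{-t}}{\sum_{t=0}^L D^{-t}} .$$

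We have 1−(1−q)^t ≤ tq and D(1−q) ≥ 3. Hence the last numerator exceeds its denominator by at most qΣ_t t3^{−t} ≤ q. The denominator is at least 1, so the whole expression is at most

$$(1-q)^L(1+q)\le e^{-q(L-1)}.$$

Finally, L−1 ≥ log n / log D − 3. □

## 5 ALGORITHMS

In this section the seed sets are arbitrary, |V| ≤ n, and "contested" means d-contested. For each contested non-source z, fix a set P(z) of d contested parents.

**Lemma 2.** *Let i be an item. Let v₀,…,v_t be a path in which v₀ is a source and each user is a parent of the next. Suppose that each of v₀,…,v_{t−1} is open or has χ = i. Then under the ranking χ, the feed of v_t contains i. If v₀,…,v_{t−1} are all open, this holds under every policy.*

*Proof.* The feed of v₀ contains i. If the feed of v_j contains i and j < t, then v_j adopts i at once. This puts i in the feed of v_{j+1}. □

### 5.1 EqualTime Algorithm

EqualTime chooses the values χ(v) uniformly and independently. It is myopic.

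**Theorem 4.** *The feed of a contested user v contains both items with probability at least 1 − 2ℓ(v)β^d under EqualTime, and at least 1 − ℓ(v)(1−κ)^d under the default policy.*

*Proof.* For each item i, walk backward from v until a source is reached. From z, step to a user of P(z) who is open or has χ = i. Each step examines a new level and fails with probability β^d. Apply a union bound and Lemma 2.

For the default policy, use a single walk through open users. Each step fails with probability (1−κ)^d. □

### 5.2 MergeRank Algorithm

The walks above take a risk on every level. MergeRank arranges that, in effect, they take only about (log n)/d risks.

A *token* is a pair (z,i), where z is a contested non-source and i is an item. It represents z's need for a parent who forwards i. Its *weight* w(z,i) roughly counts the users who rely on it.

If a token is among the heaviest at most of its parents, the Local Lemma serves it with certainty. Any other token is left at risk. Such a token, however, shares parents with many heavier tokens, and merging with them multiplies its weight by 2^{d−O(log d)}. Weights never exceed n, so this cannot happen often.

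Let d ≥ 50, and put

$$s=\lceil2\log d\rceil+3,\qquad K=2^{d-2s},\qquad R=K/(2d^2).$$

Then 8d² ≤ 2^s ≤ 16d², which gives

$$K\ge4d^3,\qquad R\ge 2d,\qquad \log R\ge d-6\log d-9>0.\tag{2}$$

**Algorithm 1: MergeRank.** Set w(z,i) = 1 for every contested z and both items i. For j from the highest level down to 1, run the following *iteration j*.

1. **List.** For each item i, every contested user x on level j−1 *lists* the K heaviest tokens (z,i) with x ∈ P(z), or all of them if there are fewer. Ties are broken arbitrarily. A token (z,i) is *protected* if at least d−s users of P(z) list it.

2. **Rank.** Choose χ on the contested users of level j−1 by the Moser–Tardos algorithm, with independent uniform variables. There is one bad event for each protected token (z,i) on level j: no user who lists it has χ = i.

3. **Merge.** Treat each token (z,i) on level j independently. Let C = {x ∈ P(z) : χ(x) = i}, and let C′ consist of the users in C who do not list the token.
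   - If C is empty, the token *splits*. Add ⌊w(z,i)/d⌋ to w(x,i) for every x ∈ P(z).
   - Otherwise choose a *destination* x and add w(z,i) to w(x,i). If C′ is nonempty, then with probability 1−1/d choose x uniformly from C′. In all other cases choose x uniformly from C.

Return χ, with any unset values chosen arbitrarily.

By induction, the total weight of an item on level j is at most the number of users on levels j and higher. So all weights lie between 1 and n.

### 5.3 Analysis

In the next two lemmas we condition on everything before iteration j.

**Lemma 3.** *Step 2 avoids every bad event, so no protected token splits. Any event determined by at most d of the chosen values of χ has probability at most 1+1/d times its probability under independent uniform values.*

*Proof.* Each bad event has probability at most p = 2^{s−d} and depends on at most d variables. Each variable occurs in at most 2K bad events. So an event on at most d variables shares a variable with at most 2Kd bad events. With y = 2p,

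$$(1-y)^{2Kd}\ge1-4pKd=1-4d\,2^{-s}\ge1-\frac1{2d}.$$

Fact 1 therefore applies, and (1−1/(2d))^{−1} ≤ 1+1/d. □

Say that (z,i) *grows* if it has a destination x, and w(x,i) ≥ R·w(z,i) at the end of the iteration.

**Lemma 4.** *An unprotected token splits with probability at most (1+1/d)2^{−d}, and grows with probability at least 1−3/d.*

*Proof.* The first claim follows from Lemma 3.

More than s users of P(z) do not list (z,i). By Lemma 3, C′ is empty with probability at most (1+1/d)2^{−s} ≤ 1/d. So with probability at least 1−2/d, the token has a destination x ∈ C′.

Condition on χ and on such a destination. Since x does not list (z,i), she lists K other tokens of item i, each of weight at least w(z,i). Since χ(x) = i, each of them chooses x with probability at least 1/d², independently.

The number that do so has mean μ ≥ K/d² ≥ 4d and variance at most μ. By Chebyshev's inequality, it is at least μ/2 ≥ R except with probability 4/μ ≤ 1/d. □

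**Theorem 5.** *Let d ≥ 50. Given the live graph and the seeds, MergeRank runs in expected time O(|V|+|E|). For every κ ∈ [0,1) and every d-contested user v, the feed of v contains both items with probability at least*

$$\exp\Big(-2\beta^d\Big(1+\frac{10}{d}\Big)\frac{\log n}{d-6\log d-9}\Big).\tag{3}$$

*The probability is over the algorithm's choices and the users' statuses.*

*Proof.* **Running time.** Levels and contested users are found by breadth-first search, and lists by linear-time selection. Step 3 costs O(d) per token, which is O(|E|) in total.

In Step 2, keep for each bad event a count of the variables that currently prevent it. One resampling then costs O(Kd). Each event is resampled at most 4p times in expectation, and 4pKd ≤ 1.

**Two walkers.** Assume that v is not a source. Just before iteration ℓ(v), place an a-walker and a b-walker on v. A walker that reaches a source stays there. In iteration j, an i-walker on a non-source z of level j behaves as follows.

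- If (z,i) has a destination, the walker moves there.
- If (z,i) splits, the walker moves to the first open user of P(z). If there is none, it dies.

By Lemma 2, it suffices to bound the probability that both walkers survive.

Let W_i = w(z,i), where z is the current position of the i-walker. Put

$$g=(1+10/d)\beta^d,\qquad\gamma=g/\ln R,\qquad Y=\mathbf 1[\text{both walkers are alive}]\cdot(W_aW_b)^\gamma .$$

We show that E[Y] does not decrease in any iteration.

**One iteration.** Condition on all choices before iteration j and on the statuses of users on levels j and higher. These determine the walkers' positions and the lists. The statuses on level j−1 remain independent of the algorithm. Assume that both walkers are alive, and define

$$F_i=\begin{cases}0&\text{if the $i$-walker dies,}\\ d^{-\gamma}&\text{if its token splits and it survives,}\\ e^g&\text{if its token grows,}\\ 1&\text{otherwise.}\end{cases}$$

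After a split, the walker's new weight is at least 1+⌊W_i/d⌋ ≥ W_i/d. After a move to a destination, it is at least W_i. Also R^γ = e^g. Hence the new value of Y is at least Y·F_aF_b.

Write u₊ = max(u,0). Since 0 ≤ F_i ≤ e^g,

$$(F_a-1)(F_b-1)\ge-(e^g-1)\big[(1-F_a)_++(1-F_b)_+\big].$$

Adding (F_a−1)+(F_b−1) to both sides gives

$$F_aF_b-1\ \ge\sum_{i\in\{a,b\}}\Big[(F_i-1)_+-e^g(1-F_i)_+\Big].\tag{4}$$

This holds pointwise, so the walkers need not be independent. We show that each summand has nonnegative expectation.

If the walker is on a source or its token is protected, then F_i ≥ 1 and the summand is nonnegative.

Otherwise Lemma 4 gives E[(F_i−1)₊] ≥ (1−3/d)g. The walker dies only if its token splits and all of P(z) is closed, which has probability at most (1+1/d)β^d. By (2), 1−d^{−γ} ≤ γ ln d ≤ g. Therefore

$$e^g\,\mathbb E[(1-F_i)_+]\le e^g\Big(1+\frac1d\Big)\big(\beta^d+2^{-d}g\big)\le\Big(1+\frac1d\Big)^2\beta^d\le\Big(1-\frac3d\Big)g .$$

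The middle inequality uses g ≤ 2β^d ≤ 2^{1−d} and d ≥ 50. By (4), E[F_aF_b] ≥ 1.

**Conclusion.** Initially Y ≥ 1. At the end, Y ≤ n^{2γ} if both walkers survive, and Y = 0 otherwise. So both survive with probability at least

$$n^{-2\gamma}=\exp(-2g\log n/\log R).$$

The last bound in (2) gives (3). □

**Corollary 1.** *Suppose the host can choose only the in-neighbor permutations of [1] and the first item at doubly seeded users. Then the guarantee of Theorem 5 holds for every κ, with 1/2 in place of β.*

*Proof.* Compute χ by MergeRank, and give each doubly seeded user x the first item χ(x). Then proceed level by level. Start each user z's permutation with a parent whose first item is χ(z), if there is one.

MergeRank does not use κ, so we may apply the preceding proof with κ = 0. With the stated probability it gives, for each item i, a path as in Lemma 2 on which every user before v has χ = i. By induction along the path, these users all have first item i. So i reaches v's feed. □

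## 6 THRESHOLDS

We can now answer Problem 1.

**Theorem 6.** *For d ≥ 50 and κ ∈ [0,1), with absolute implied constants,*

$$-\ln f(n,d)=2\beta^d\Big[\Big(1+O\Big(\frac{\log d}{d}\Big)\Big)\frac{\log n}{d}+O(1)\Big].$$

*In particular, fix κ and let n → ∞.*

1. *If d → ∞ and β^d (log n)/d → λ ∈ [0,∞], then f(n,d) → e^{−2λ}.*
2. *Let d₀ = (log log n − log log log n)/log(1/β). Then f(n,d) → 1 if d−d₀ → +∞, and f(n,d) → 0 if d−d₀ → −∞.*

*Proof.* The formula combines Theorems 3 and 5, and part 1 follows from it.

For part 2, note that f is nondecreasing in d, so we may assume d ≥ d₀/2. We have

$$\beta^d\,\frac{\log n}{d}=\beta^{\,d-d_0}\,\frac{\log\log n}{d}.$$

The last fraction is O(1) when d ≥ d₀, and Ω(1) when d ≤ d₀. Now apply part 1. □

Table 1 compares the three kinds of host.

| Host | Threshold for d | Proof |
|---|---|---|
| Default policy, κ > 0 | log n / log(1/(1−κ)) | Theorems 1, 4 |
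| Best myopic policy | log n / log(2/(1−κ)) | Theorems 2, 4 |
| Knows the live graph | (log log n − log log log n) / log(2/(1−κ)) | Theorem 6 |

*Table 1. Worst-case thresholds on d-dense instances with at most n users, for fixed κ < 1.*

Fix ε > 0. If d is at least 1+ε times the entry, the host co-exposes an expected fraction 1−o(1) on every instance. If d is at most 1−ε times the entry, each policy of that kind co-exposes only an o(1) fraction on some instance.

The doubly logarithmic threshold requires long-range planning. By Theorem 2, a policy with lookahead n^{1−ε} still co-exposes only an o(1) fraction on some instance when d ≤ (ε/2) log n / log(2/β).

## 7 SUMMARY AND FUTURE WORK

Under competition, the order of a feed determines which opinions survive downstream. On d-dense instances with known live edges, we determined the best worst-case co-exposure that ranking can guarantee, up to lower-order terms in the exponent. Planning replaces the depth of the cascade, in the bound for a random ranking, by about (log n)/d.

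The results are asymptotic. We have not optimized the condition d ≥ 50 or run experiments, and on shallow cascades EqualTime already does well. Two extensions remain open. One is a host who knows the influence probabilities but not the live edges. The other is a host who may hold posts back, so that the d posts in a feed need not come from a single level.

## REFERENCES

[1] P. Banerjee, W. Chen, and L. V. S. Lakshmanan. Mitigating filter bubbles under a competitive diffusion model. *Proc. ACM Manag. Data*, 1(2), Article 175, 2023.

[2] R. Becker, F. Corò, G. D'Angelo, and H. Gilbert. Balancing spreads of influence in a social network. In *AAAI*, 2020.

[3] K. Censor-Hillel, M. Ghaffari, and F. Kuhn. A new perspective on vertex connectivity. In *SODA*, 2014.

[4] C. Chekuri, C. Fragouli, and E. Soljanin. On average throughput and alphabet size in network coding. *IEEE Transactions on Information Theory*, 52(6), 2006.

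[5] J. Cheriyan and M. R. Salavatipour. Packing element-disjoint Steiner trees. *ACM Transactions on Algorithms*, 3(4), 2007.

[6] F. Chierichetti, J. Kleinberg, and A. Panconesi. How to schedule a cascade in an arbitrary graph. In *EC*, 2012.

[7] P. Erdős. On a combinatorial problem II. *Acta Math. Acad. Sci. Hungar.*, 15, 1964.

[8] P. Erdős and L. Lovász. Problems and results on 3-chromatic hypergraphs and some related questions. In *Infinite and Finite Sets*, 1975.

[9] U. Feige, M. M. Halldórsson, G. Kortsarz, and A. Srinivasan. Approximating the domatic number. *SIAM Journal on Computing*, 32(1), 2002.

[10] K. Garimella, A. Gionis, N. Parotsidis, and N. Tatti. Balancing information exposure in social networks. In *NeurIPS*, 2017.

[11] B. Haeupler, B. Saha, and A. Srinivasan. New constructive aspects of the Lovász Local Lemma. *Journal of the ACM*, 58(6), 2011. arXiv:1001.1231.

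[12] M. Hajiaghayi, H. Mahini, and A. Sawant. Scheduling a cascade with opposing influences. arXiv:1311.5925, 2013.

[13] W. Lu, W. Chen, and L. V. S. Lakshmanan. From competition to complementarity: comparative influence diffusion and maximization. *PVLDB*, 9(2), 2015.

[14] A. Makur, E. Mossel, and Y. Polyanskiy. Broadcasting on bounded degree DAGs. arXiv:1803.07527, 2018.

[15] A. Matakos, C. Aslay, E. Galbrun, and A. Gionis. Maximizing the diversity of exposure in a social network. *IEEE Transactions on Knowledge and Data Engineering*, 2020.

[16] R. A. Moser and G. Tardos. A constructive proof of the general Lovász Local Lemma. *Journal of the ACM*, 57(2), 2010.

[17] S. Tu, C. Aslay, and A. Gionis. Co-exposure maximization in online social networks. In *NeurIPS*, 2020.
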